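# A Short Soundness Proof for a Corrected Calculus of Trace Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace contract constrains the whole run of a procedure, not only its first and last state. In a 2022 technical report, Bubel, Gurov, Hähnle and Scaletta gave a sequent calculus for such contracts and stated that it is sound. We show that the calculus as printed there derives invalid sequents. After five local corrections, none of which can be omitted, we prove soundness of the whole calculus, including mutual recursion. As in the report, judgments express partial correctness, and the result function of a contract is assumed to be the one that the procedure computes. The proof counts the calls in a run. It needs no theory of adequate traces and no second program semantics.

## 1 Introduction

Modular verification of a recursive procedure is circular: the contract is assumed at the inner calls while it is being proved for the body. A soundness proof must justify this circle. For trace contracts it must also show that symbolic execution reproduces a run exactly, because a trace formula can see every step.

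The report [1] introduces such a calculus, and its main result (Theorem 1 there) says that only valid sequents are derivable. The argument first develops a notion of adequate trace and then treats selected rules. The recursion rule is only sketched, by reference to von Oheimb's method [3], which uses a second operational semantics with a bound on recursion depth.

**That theorem cannot be proved as printed, because it is false** (Proposition 1). Two defects are miscounted steps. The other three concern call identifiers, call arguments, and the assumptions under which a contract may be proved. What we prove is the theorem for the corrected calculus. The programming language and the trace logic are not restricted, no rule is removed, and the running example of [1] remains provable.

The idea is to charge a run one unit for each call it executes, and to let a judgment speak only about runs within a given budget. Symbolic execution preserves cost, and a part of a run costs no more than the whole. So all rules but one work at each budget separately. The exception is the recursion rule. An inlined body has the same trace as the call and costs one unit less. Hence a cheapest call that violates a contract would refute a premise of that rule.

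Our contributions are (1) counterexamples to the printed theorem, (2) corrections that remove them, and (3) a short, complete soundness proof for the corrected calculus. Beyond elementary first-order logic, the proof cites only the Knaster–Tarski theorem.

Sects. 2 and 3 define runs and trace formulas. Sect. 4 gives the calculus and the theorem. Sect. 5 discusses related work and Sect. 6 concludes. The rules are checked in Appendix A, and the counterexamples are in Appendix B.

## 2 Local Trace Semantics of Recursive Procedures

Program variables are of three kinds:

- *ordinary* variables $x,v$;
- *result* variables $\mathit{res}_j$, one for each integer call identifier $j$;
- infinitely many *reserved* variables, which name locals at run time and never occur in sequents or procedure declarations.

A *state* $\sigma$ is a finite partial map from program variables to integers. Evaluation $\mathrm{val}_\sigma(e)$ of expressions is total, with undefined variables reading as $0$. Expressions may also contain logical variables, which are replaced by their values under an assignment $\beta$ before a program is run. A term or predicate is *rigid* if it contains no program variable. Terms for call identifiers are always rigid.

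Statements and updates have the forms in the first column of Table 1. A *program* $\pi$ is a list of these. Sequential composition is concatenation, $\epsilon$ is the empty list, and $\mathcal U$ ranges over lists of updates. A procedure $m(p)$ has a body $b_m=\{x_1;\dots;x_r;\ s;\ \mathtt{return}\ e\}$, where the $x_l$ are declarations and $s$ contains no return, no update, and no assignment to $p$.

**Definition 1 (Trace).** A *trace* is a non-empty finite sequence of states and events. A *history* is a trace that ends in a state. If $\theta$ ends with the state that begins $\theta'$, the *chop* $\theta\frown\theta'$ is their concatenation with that state written once. Events are emitted in two kinds of *blocks*, where $\sigma'=\sigma[\mathit{res}_j\mapsto a]$:

$$\begin{aligned}
\mathrm{start}_\sigma(m,a,j)&=\langle\sigma,\ \mathsf{callEv}(m,a,j),\ \sigma,\ \mathsf{pushEv}(m,j),\ \sigma\rangle,\\
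\mathrm{finish}_\sigma(m,a,j)&=\langle\sigma,\ \mathsf{retEv}(a),\ \sigma,\ \sigma',\ \mathsf{popEv}(m,j),\ \sigma'\rangle.
\end{aligned}$$

Read push and pop events as brackets. Then $\mathrm{currCtx}(\tau)$ is the argument of the last unmatched push in the history $\tau$, or a fixed context $(\mathit{main},\mathit{nul})$ if there is none.

The report leaves open how fresh names are chosen. We fix any two functions $\mathrm{new}$ and $\mathrm{id}$ such that $\mathrm{new}(\tau)$ is a reserved variable undefined in $\mathrm{last}(\tau)$, and the identifier $\mathrm{id}(\tau)$ depends only on the events and result variables of $\tau$. For example, $\mathrm{id}(\tau)$ may be the least unused natural number.

**Definition 2 (Run, Cost).** A step from $(\tau,\pi)$ chops a segment onto $\tau$ and replaces the head of $\pi$, as in Table 1. If the steps from $(\tau,\pi)$ reach $(\tau\frown\theta,\epsilon)$, then $\pi$ *terminates from $\tau$ with trace* $\theta$. The *cost* of this run is the number of its call steps.

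| Head | Segment | Replaced by |
|---|---|---|
| $\mathtt{skip}$, $\ \mathit{res}_i=e$, $\ \{\mathit{res}_i:=e\}$ | $\langle\sigma\rangle$ | $\epsilon$ |
| $x=e$, $\ \{x:=e\}$ | $\langle\sigma,\sigma[x\mapsto a]\rangle$ | $\epsilon$ |
| $\{s\}$, no leading declaration | $\langle\sigma\rangle$ | $s$ |
| $\{x;s\}$ | $\langle\sigma,\sigma[z\mapsto0]\rangle$ | $\{s[z/x]\}$ |
| $\mathtt{if}\ e\ \{s\}$ | $\langle\sigma\rangle$ | $s$ if $e$ is true in $\sigma$, else $\epsilon$ |
| $\mathtt{while}\ e\ \{s\}$ | $\langle\sigma\rangle$ | $\mathtt{if}\ e\ \{s;\mathtt{while}\ e\ \{s\}\}$ |
| $x=m(e)$, $\ \{x:=m(e)\}$ | $\langle\sigma\rangle$ | $m(e);\ x=\mathit{res}_j$ |
| $m(e)$ (the *call step*) | $\mathrm{start}_\sigma(m,a,j)$ | $b_m[a/p]$ |
| $\mathtt{return}\ e$ | $\mathrm{finish}_\sigma(m',a,j')$ | $\epsilon$ |
| $\{\mathsf{startEv}(m,e,i)\}$ | $\mathrm{start}_\sigma(m,a,i)$ | $\epsilon$ |
| $\{\mathsf{finishEv}(m,e,i)\}$ | $\mathrm{finish}_\sigma(m,a,i)$ | $\epsilon$ |

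*Table 1. Here $\sigma=\mathrm{last}(\tau)$, $a=\mathrm{val}_\sigma(e)$, $z=\mathrm{new}(\tau)$, $j=\mathrm{id}(\tau)$ and $(m',j')=\mathrm{currCtx}(\tau)$. The variable $x$ is not a result variable.*

Up to correction C1 below, this is the semantics of [1], with its composition rules for call and return merged into the steps that trigger them. A call update runs in the current history, so that its identifiers can be kept fresh.

## 3 A Logic for Trace Contracts

Under an assignment $\beta$, a formula $\Phi$ denotes a set $[\![\Phi]\!]_\beta$ of traces. The atoms are as follows.

- $\lceil P\rceil$ denotes the traces $\langle\sigma\rangle$ such that $\sigma$ satisfies the first-order predicate $P$.
- $\mathsf{startEv}(m,e,i)$ denotes all blocks $\mathrm{start}_\sigma(m,\mathrm{val}_\sigma(e),\beta(i))$, and likewise for $\mathsf{finishEv}$.
- $\mathit{NoEv}(L)$ denotes the one-entry traces whose entry is not an event naming a procedure in the set $L$.

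Formulas are closed under $\wedge,\vee,\exists,\forall$, concatenation $\cdot$ and chop $\frown$, which act on sets in the usual way. A formula without recursion variables may be negated. Finally, there are recursion variables $X(\bar t)$ and fixed points $(\mu X(\bar y).\Phi)(\bar t)$, with $\bar t$ rigid. A recursion variable ranges over families of trace sets indexed by tuples of values, ordered by pointwise inclusion $\sqsubseteq$. The body $\Phi$ defines a monotone map $F$ on such families, and $\mu X(\bar y).\Phi$ denotes the meet of all $G$ with $F(G)\sqsubseteq G$.

**Knaster–Tarski theorem** [11]. *If $F$ is a monotone map on a complete lattice, then the meet of all $G$ with $F(G)\sqsubseteq G$ is the least fixed point of $F$.*

We write $\top$ for $\lceil\mathit{true}\rceil$ and $\Psi_L$ for $\mu X.(\mathit{NoEv}(L)\vee\mathit{NoEv}(L)\cdot X)$. The latter denotes the traces with no event naming a procedure in $L$. In particular, $\Psi=\Psi_\emptyset$ denotes all traces. We do not confine denotations to the "adequate" traces of [1], since formulas must describe fragments of runs, such as a lone finish block.

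## 4 A Calculus for Deductive Verification

### 4.1 Judgments and Sequents

**Definition 3 (Judgment, Validity).** *Assertions* are first-order combinations of predicates and two kinds of *judgments*. At a history $\tau$ and an assignment $\beta$:

- A predicate is true if it holds in $\mathrm{last}(\tau)$.
- $\pi:\Phi$ is true if, whenever $\pi$ terminates from $\tau$, its trace is in $[\![\Phi]\!]_\beta$.
- $m^i(t):\Phi$, with $t$ rigid, is true if, whenever $m(t)$ terminates from *any* history $\tau'$ with $\mathrm{id}(\tau')=\beta(i)$, its trace is in $[\![\Phi]\!]_\beta$.

A sequent $\Gamma\vdash\Delta$ is true if some assertion in $\Gamma$ is false or some assertion in $\Delta$ is true. It is *valid* if it is true at every $(\langle\sigma\rangle,\beta)$.

We let $\mathcal U(P)$ abbreviate $\mathcal U:\Psi\frown\lceil P\rceil$, that is, "$P$ holds after $\mathcal U$". This is the meaning used in the proofs of [1], and it also makes sense when $\mathcal U$ contains calls.

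### 4.2 Calculus for Straight-line Programs

The calculus contains the classical Gentzen rules, including weakening and cut. As usual in dynamic logic [10], only rigid terms are substituted into judgments. It also contains the rules of Table 2, where an entry $A$ stands for $\Gamma\vdash A,\Delta$ and an entry $B\vdash A$ for $\Gamma,B\vdash A,\Delta$.

| Rule | Premises | Conclusion |
|---|---|---|
| Assign | $\mathcal U\{v:=e\}s:\Phi$ | $\mathcal U\,v=e;s:\Phi$ |
| Scope | $\mathcal Us:\Phi$ | $\mathcal U\{s\}:\Phi$ |
| VarDecl | $\mathcal U\{v':=0\}\{s[v'/v]\}:\Phi$ | $\mathcal U\{v;s\}:\Phi$ |
| Cond | $\mathcal U(e)\vdash\mathcal Us;s':\Phi$ and $\mathcal U(!e)\vdash\mathcal Us':\Phi$ | $\mathcal U\,\mathtt{if}\ e\ \{s\};s':\Phi$ |
| Return | $\mathcal U\{\mathsf{finishEv}(m,e,i)\}\,\mathit{res}_i=e:\Phi$ | $\mathcal U\,\mathtt{return}\ e:\Phi$ |
| Prestate | $Q$ and $\pi:\Phi$ | $\pi:\lceil Q\rceil\frown\Phi$ |
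| Unfold | $\pi:\Phi[\mu X(\bar y).\Phi/X,\ \bar t/\bar y]$ | $\pi:(\mu X(\bar y).\Phi)(\bar t)$ |
| elimUpdate₁ | $\mathcal U:\Phi$ and $\mathcal U\{x:=e\}(P)$ | $\mathcal U\{x:=e\}:\Phi\cdot\lceil P\rceil$ |
| elimUpdate₂ | $\mathcal U:\Phi$ and $\mathcal U(e\doteq e'\wedge i\doteq i')$ | $\mathcal U\{\mathsf{Ev}(m,e,i)\}:\Phi\frown\mathsf{Ev}(m,e',i')$ |
| subsumeUpdates | $\mathcal U_1:\Phi$ | $\mathcal U_1\mathcal U_2:\Phi\frown\Psi_L$ |
| Empty | $P$ | $\epsilon:\lceil P\rceil$ |
| Drop | $\mathcal U:\Phi$ | $\mathcal U\{\mathit{res}_i:=e\}:\Phi$ |
| Cons | $\pi:\Phi'$ | $\pi:\Phi$ |

*Table 2. Rules for symbolic execution and simplification.*

The side conditions are these.

- Assign also applies to $\mathit{res}_i=e$ and to $v=m(e)$.
- In VarDecl, $v'$ is ordinary and does not occur in $s$, in $\Phi$, or in a procedure declaration.
- In Return, $(m,i)$ is the current context of $\mathcal U$. This means $\mathcal U=\mathcal U'\{\mathsf{startEv}(m,e',i)\}\mathcal U''$, with the event updates of $\mathcal U''$ well bracketed.
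- In elimUpdate₁, $x$ is ordinary and $e$ is not a call. In elimUpdate₂, $\mathsf{Ev}$ is $\mathsf{startEv}$ or $\mathsf{finishEv}$.
- In subsumeUpdates, no procedure in $L$ is named in $\mathcal U_2$ or reachable from one that is called there.
- In Cons, $[\![\Phi']\!]_\beta\subseteq[\![\Phi]\!]_\beta$ for all $\beta$.

One more rule, Subst, applies when $\mathcal U$ has no calls and neither $\mathcal U$ nor $P$ reads a result variable. It exchanges $\mathcal U(P)$ with the predicate obtained by substituting the assignments of $\mathcal U$ into $P$, last assignment first.

The report lists only some of its simplification rules. We have added Empty, Drop, Cons and the $\mathsf{startEv}$ case of elimUpdate₂ so that derivations can be completed.

### 4.3 Procedure Contracts and Calls

A *contract* is a closed assertion

$$\mathbf C_m=\forall n,i.\ \bigl(\mathit{pre}_m(n)\to m^i(n):\Phi_m(n,i)\frown\lceil\mathit{res}_i\doteq f_m(n)\rceil\bigr)$$

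with $\mathit{pre}_m$ and $f_m$ rigid. Let $\Gamma^\circ$ consist of the contracts and the rigid predicates in $\Gamma$, and put

$$\mathrm{inline}(m,n,i)=\{\mathsf{startEv}(m,n,i)\}\ b_m[n/p].$$

For a finite set $M$ of procedures with contracts $\mathbf C_M=\{\mathbf C_m\mid m\in M\}$, and for $m_0\in M$, the recursion rule is

$$\textsf{ProcedureContract}\quad\frac{\Gamma^\circ,\ \mathit{pre}_m(n'),\ \mathbf C_M\vdash\mathrm{inline}(m,n',i'):\Phi_m(n',i')\qquad\text{for each }m\in M}{\Gamma\vdash\mathbf C_{m_0}}$$

Here $n',i'$ are distinct fresh logical variables. As in [1], each $f_m$ is the function computed by $m$:

**(R)** Every terminating call $m(a)$ with $\mathit{pre}_m(a)$ returns $f_m(a)$.

Calls are handled by the trace abstraction rule

$$\textsf{TrAbs}\quad\frac{\Gamma\vdash\mathcal U_1:\Phi_1\qquad\Gamma\vdash\mathcal U_1(e\doteq t\wedge\mathit{pre}_m(t))\qquad\Gamma^\circ,\mathbf C_m\vdash\{v:=f_m(t)\}\mathcal U_2:\Phi_2}{\Gamma,\mathbf C_m\vdash\mathcal U_1\{v:=m(e)\}\mathcal U_2:\Phi_1\frown\exists k.(\Phi_m(t,k)\frown\Phi_2)}$$

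Here $t$ is rigid, and the logical variable $k$ is not free in $\Gamma$, $t$ or $\mathcal U_2$.

*Example 1.* The running example of [1] is

`m(p) { r; if (p != 0) { r = m(p-1); r = r+1 }; return r }`

Take $\mathit{pre}_m(n)=(n\ge0)$ and $f_m(n)=n$. Write $S=\mathsf{startEv}(m,n,i)$ and $E=\Psi_{\{m\}}\frown\mathsf{finishEv}(m,n,i)\frown\lceil\mathit{res}_i\doteq n\rceil$. The trace formula of the contract is

$$\Phi_m=\mu X(n,i).\ \bigl(\lceil n\doteq0\rceil\frown S\frown E\bigr)\vee\bigl(\lceil n>0\rceil\frown S\frown\Psi_{\{m\}}\frown\exists k.(X(n-1,k)\frown E)\bigr).$$

The quantifier replaces the symbol $\#(i)$ that [1] uses for a fresh identifier. Apply ProcedureContract and execute the body symbolically. In the branch $n>0$, use Drop and Unfold, select the second disjunct with Cons, and apply TrAbs with $t=n-1$. Besides $n-1\ge0$, this leaves

$$\{S\}\{r':=0\}:\lceil n>0\rceil\frown S\frown\Psi_{\{m\}},\qquad\{r':=n-1\}\{r':=r'+1\}\{\mathsf{finishEv}(m,r',i)\}:E.$$

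Both close by Cons, elimUpdate₂, subsumeUpdates, Subst and Empty. The branch $n=0$ closes in the same way, without TrAbs.

### 4.4 Corrections

Apart from the conventions and added rules described above, we depart from [1] in five places.

**C1 (Result variables).** In [1] the update $\{\mathit{res}_i:=e\}$ adds no state, but the statement $\mathit{res}_i=e$ does. Here neither does, and elimUpdate₁ excludes result variables.

**C2 (Inlining).** In [1] inlining assigns the argument to a fresh variable, whereas a call substitutes it. Here both substitute.

**C3 (Identifiers).** In [1] a contract requires one call to match every identifier $i$, and $k$ in TrAbs is arbitrary. Here $i$ is the identifier of the call, and $k$ is quantified.

**C4 (Arguments).** In [1] the third premise of TrAbs starts with $\{v:=f_m(\mathcal U_1(e))\}$, where $\mathcal U_1(e)$ is computed by substitution. This evaluates an expression about the initial state in a later state. Here the argument is named by a rigid term $t$. For rigid $e$, the choice $t=e$ gives the printed premise. Similarly, elimUpdate₂ here evaluates $e'$ after $\mathcal U$, which changes nothing for rigid $e'$.

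**C5 (Assumptions).** In [1] a contract may be proved from facts about the current state and then used in other states. Here a contract speaks about all histories, and its proof may use only $\Gamma^\circ$. The examples of [1] apply the rule with empty $\Gamma$.

**Proposition 1.** *The calculus printed in [1] derives a sequent that is invalid in the semantics of [1]. Moreover, undoing any one of C1–C5 makes the present calculus unsound.*

*Proof.* See Appendix B. ∎

### 4.5 Soundness

ProcedureContract does not preserve validity. If $m$ always terminates, $\mathit{pre}_m$ is true and $\Phi_m=\lceil\mathit{false}\rceil$, then $\mathbf C_m$ is false, so the premise is valid and the conclusion $\vdash\mathbf C_m$ is not. We therefore use a stronger invariant.

**Definition 4 (Budget).** A *point* is a triple $(\tau,\beta,N)$ with *budget* $N\in\mathbb N\cup\{\infty\}$. Truth at a point is defined as in Def. 3, with "terminates" replaced by "terminates with cost at most $N$". A sequent is *strongly valid* if it is true at every point.

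**Theorem 1 (Soundness of the corrected calculus).** *Every sequent derivable by the rules of Sects. 4.2 and 4.3, under their side conditions including (R), is valid.*

*Proof.* Each rule preserves strong validity (Appendix A.2). By induction on derivations, every derivable sequent is strongly valid. Now take $\tau=\langle\sigma\rangle$ and $N=\infty$. ∎

## 5 Related Work

The language, logic and calculus are due to Bubel, Gurov, Hähnle and Scaletta [1], who build on the update mechanism of KeY [10]. A conference version appeared as [2]. Our counterexamples concern the report, and we make no claim about the rules of that later version.

Indexing validity by a bound is a known idea. Von Oheimb [3] and Nipkow [4] use recursion depth for Hoare logic, and [1] proposes to do the same for traces. Appel and McAllester [5] count steps to model recursive types. Tamil Kumaran, Lööw and Gardner [6] use a depth-indexed semantics for compositional symbolic execution and then relate it to the unindexed one. Our budget is a variant of this idea. It measures existing runs and is additive, and the intended semantics is the case $N=\infty$. So there is no second semantics to define or to relate to the first.

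Gurov and Hähnle [7] prove a different trace calculus sound and relatively complete. Their language has no parameters, locals or events. Their treatment of recursion uses a denotational semantics, statement variables and fixed-point induction. The rule Cons is taken from their calculus, and Heidler and Hähnle [9] study how to prove its side condition in that logic. Computing call identifiers from the history follows Hähnle, Kamburjan and Scaletta [8].

## 6 Conclusion and Future Work

With corrections C1–C5 and the report's assumption (R), the calculus of trace contracts is sound. The argument has three ingredients: (i) symbolic execution preserves cost, and preserves traces up to the names of locals; (ii) trace abstraction splits a run into parts that cost no more than the whole; (iii) inlining saves one call. The proof never uses the report's assumption that procedures have no side effects.

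As in [1], loops have a semantics but no proof rule. Charging for iterations should allow a loop rule to be treated like recursion. We have not studied completeness.

## Appendix A. Proofs

### A.1 Runs

**Lemma 1.**

(a) *The program $\pi\pi'$ terminates from $\tau$ iff $\pi$ terminates from $\tau$, with trace $\theta$ say, and $\pi'$ terminates from $\tau\frown\theta$, with trace $\theta'$ say. Its trace is then $\theta\frown\theta'$, and the costs add.*

(b) *If $m(e)$ terminates from $\tau$, its trace is well bracketed and ends with a block $\mathrm{finish}_\sigma(m,r,\mathrm{id}(\tau))$, where $r$ is the returned value.*

*Proof.* (a) A step depends only on the history and the head of the list, and leaves the tail unchanged.

(b) Use induction on the number of steps. The call step pushes $(m,\mathrm{id}(\tau))$, and the only return of the body is executed last. All events in between come from inner calls, so they are well bracketed by the induction hypothesis. The return therefore finds the context $(m,\mathrm{id}(\tau))$. ∎

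The next lemma says that the name of a local variable cannot be observed. Only VarDecl needs it.

**Lemma 2.** *Let $v'$ be as in VarDecl. If $\mathcal U\{v;s\}$ terminates from $\tau$ with trace $\theta$, then $\mathcal U\{v':=0\}\{s[v'/v]\}$ terminates from $\tau$ with the same cost, and its trace $\theta'$ is in $[\![\Phi]\!]_\beta$ iff $\theta$ is.*

*Proof.* Let $V$ be the set of non-reserved program variables other than $v'$. After $\mathcal U$ and one more step, the two configurations satisfy the following, with $h$ mapping the newly chosen name to $v'$.

1. The histories have equal length and the same events in the same positions. Corresponding states agree on $V$.
2. The second program is obtained from the first by an injective renaming $h$ of reserved variables to variables outside $V$. All other variables of the first program are in $V$. For $z\in\mathrm{dom}(h)$, the respective last states define $z$ and $h(z)$ and give them equal values.

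Under these conditions corresponding expressions have equal values, and $\mathrm{id}$ and $\mathrm{currCtx}$ agree. So both runs use the same row of Table 1, and the conditions persist. At a declaration, extend $h$ by the two chosen names. It remains an injective map because both names were undefined. Thus the costs are equal, and $\theta,\theta'$ are related as in condition 1.

Call a set $T$ of traces *neutral* if $\theta[l..r]\in T\iff\theta'[l..r]\in T$ for all positions $l\le r$. The atoms of $\Phi$ mention only variables in $V$, so they denote neutral sets by condition 1. For event atoms we use here that runs emit events only in whole blocks. Neutral sets are closed under complement, arbitrary unions and intersections, concatenation and chop.

For fixed points, let a monotone $F$ preserve families of neutral sets, and let $G$ be the union of all such families below $\mu F$. Then $F(G)$ is neutral and below $\mu F$, so $F(G)\sqsubseteq G$. Hence $\mu F=G$ is neutral. By induction on $\Phi$, for all $\beta$ and all neutral values of its recursion variables, $[\![\Phi]\!]_\beta$ is neutral. Apply this to the whole of $\theta$. ∎

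### A.2 Soundness of the Calculus

We show that each rule leads from strongly valid premises to a strongly valid conclusion. We use one immediate consequence of Def. 4:

**(S)** The truth of a contract or a rigid predicate does not depend on the history, and it persists when the budget is lowered.

*Gentzen rules and Subst.* For fixed $\tau$ and $N$, a judgment is a relation on the values of its logical variables. So the Gentzen rules are sound as in first-order logic. In Subst, $\mathcal U$ terminates with cost $0$. Moreover, $\sigma[x\mapsto\mathrm{val}_\sigma(e)]$ satisfies $P$ iff $\sigma$ satisfies $P[e/x]$, and the other updates change only result variables. So the two exchanged assertions agree at every point.

For each rule of Table 2 and for TrAbs, fix a point $(\tau,\beta,N)$. We may assume that the antecedent of the conclusion is true there, that all of $\Delta$ is false, and that the program in the conclusion terminates from $\tau$ with cost at most $N$. By Lemma 1(a), its consecutive parts also terminate with cost at most $N$. We must show that its trace satisfies the formula in the conclusion.

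*Rules Assign, Scope, Drop, Return.* By Table 1 and Lemma 1(a), the program in the premise has the same trace and cost. For Return, the side condition and Lemma 1(b) show that the context after $\mathcal U$ is $(m,\beta(i))$. So $\mathtt{return}\ e$ and $\{\mathsf{finishEv}(m,e,i)\}$ emit the same block, and $\mathit{res}_i=e$ adds nothing.

*Rule Cond.* According to the value of $e$ after $\mathcal U$, either $\mathcal U(e)$ or $\mathcal U(!e)$ is true. The program in the corresponding premise has the same trace and cost.

*Rule VarDecl.* This is Lemma 2.

*Rules Unfold, Cons.* The program is unchanged, and the formula in the premise denotes a subset of the one in the conclusion. For Unfold the two sets are equal, by the Knaster–Tarski theorem.

*Rules Prestate, Empty.* The trace begins with $\mathrm{last}(\tau)$, which satisfies the predicate. For Empty this state is the whole trace. For Prestate the trace is in $[\![\Phi]\!]_\beta$ by the second premise.

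*Rules elimUpdate₁, elimUpdate₂, subsumeUpdates.* The trace extends a trace in $[\![\Phi]\!]_\beta$. In the first rule it does so by one state, which satisfies $P$. In the second it does so by a block in $[\![\mathsf{Ev}(m,e',i')]\!]_\beta$. In the third it does so by the trace of $\mathcal U_2$, in which no event names a procedure of $L$.

*Rule TrAbs.* By Lemma 1(a) the trace is $\theta_1\frown\theta\frown\theta_2$, where

- $\theta_1$ is the trace of $\mathcal U_1$ from $\tau$;
- $\theta$ is the trace of $m(e)$ from $\tau_1=\tau\frown\theta_1$;
- $\theta_2$ is the trace of $v=\mathit{res}_j;\ \mathcal U_2$ from $\tau_2=\tau_1\frown\theta$, with $j=\mathrm{id}(\tau_1)$.

The first premise gives $\theta_1\in[\![\Phi_1]\!]_\beta$. By the second, the argument of the call is $a=\beta(t)$, and $\mathit{pre}_m(a)$ holds. Put $\beta'=\beta[k\mapsto j]$. Since $\mathbf C_m$ is true with budget $N$, we have $\theta\in[\![\Phi_m(t,k)]\!]_{\beta'}$, and $\mathit{res}_j$ has the value $f_m(a)$ in $\mathrm{last}(\tau_2)$.

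As $k$ is not free in $t$ or $\mathcal U_2$, it follows that $\{v:=f_m(t)\}\mathcal U_2$, run from $\tau_2$ under $\beta'$, has trace $\theta_2$ and cost at most $N$. By (S), and because $k$ is not free in $\Gamma$, the antecedent of the third premise is true at $(\tau_2,\beta',N)$. Hence $\theta_2\in[\![\Phi_2]\!]_{\beta'}$. The conclusion follows, with $j$ as the witness for $k$.

*Rule ProcedureContract.* Let $\Gamma$ be true at $(\tau,\beta,N)$, and suppose that $\mathbf C_{m_0}$ is false there. Among all terminating calls that violate a contract in $\mathbf C_M$, choose one of least cost $c$. Say it is $m(a)$, run from $\tau'$, with identifier $j=\mathrm{id}(\tau')$ and trace $\theta$. Then $1\le c\le N$. Consider the point

$$w=(\tau',\ \beta[n'\mapsto a,\ i'\mapsto j],\ c-1).$$

At $w$, the contracts $\mathbf C_M$ are true by minimality of $c$. The assertions $\Gamma^\circ$ are true by (S) and the freshness of $n',i'$. The predicate $\mathit{pre}_m(n')$ is true by the choice of the call. So the premise for $m$ makes $\mathrm{inline}(m,n',i'):\Phi_m(n',i')$ true at $w$.

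From $\tau'$, the first step of $m(a)$ and the first step of $\mathrm{inline}(m,a,j)$ emit the same block and leave the same program $b_m[a/p]$. Only the former is a call step. So the inlined program has trace $\theta$ and cost $c-1$, which gives $\theta\in[\![\Phi_m(a,j)]\!]$. By Lemma 1(b) and (R), the last state of $\theta$ satisfies $\mathit{res}_j\doteq f_m(a)$. Thus the call satisfies its contract, a contradiction. ∎

Condition (R) was used only in this last step. It is unnecessary when $\Phi_m$ already ends with the test $\lceil\mathit{res}_i\doteq f_m(n)\rceil$, as in Example 1.

## Appendix B. Counterexamples

We prove Proposition 1. Let $m(p)$ have the body $\{\mathtt{return}\ p\}$, with $\mathit{pre}_m$ true and $f_m(n)=n$.

The first example uses only the identity axiom and the printed rule Return, so it proves the first claim. The others also use the simplification rules of Table 2. Each example depends only on the defect named in its heading. We omit $\exists k$ where $k$ does not occur. Note that $\mathcal U:\Psi$ is always derivable, by Empty, subsumeUpdates and Cons.

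*Without C1.* Let $\Phi=(\mathsf{startEv}(m,0,0)\frown\mathsf{finishEv}(m,0,0))\cdot\top$. All its traces have 11 entries. The judgment

$$J\ =\ \{\mathsf{startEv}(m,0,0)\}\{\mathsf{finishEv}(m,0,0)\}\ \mathit{res}_0=0\ :\ \Phi$$

is true in every state, because the assignment adds a final state. From $J\vdash J$, rule Return derives

$$J\vdash\{\mathsf{startEv}(m,0,0)\}\ \mathtt{return}\ 0:\Phi.$$

This sequent is invalid, because the trace of its program has only 10 entries.

*Without C2.* Let $\Phi_m(n,i)=\mathsf{startEv}(m,n,i)\cdot\mathsf{finishEv}(m,n,i)$. Symbolic execution and Drop turn the printed inlining into

$$\{\mathsf{startEv}(m,n',i')\}\{p':=n'\}\{\mathsf{finishEv}(m,p',i')\}.$$

Rules Empty, elimUpdate₁, elimUpdate₂, Subst and Cons show that this satisfies $\Phi_m(n',i')$. So $\vdash\mathbf C_m$ is derivable. But the traces of $\Phi_m$ have 11 entries, and every call of $m$ produces 10.

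*Without C3.* The contract with $\Phi_m(n,i)=\mathsf{startEv}(m,n,i)\frown\Psi$ is derivable. With $k$ arbitrary, TrAbs and cut give

$$\vdash\{v:=m(0)\}:\top\frown\mathsf{startEv}(m,0,k)\frown\Psi\frown\Psi$$

for both $k=0$ and $k=1$. The first event of a run cannot carry both identifiers.

*Without C4.* The contract with $\Phi_m=\Psi$ is derivable. Take $\mathcal U_1=\{x:=x+1\}$, $e=x$ and $\mathcal U_2=\epsilon$. The printed third premise $\{v:=x+1\}:\top\cdot\lceil v\doteq x+1\rceil$ is derivable by Empty, elimUpdate₁ and Subst. So TrAbs and cut give

$$\vdash\{x:=x+1\}\{v:=m(x)\}:\Psi\frown\Psi\frown(\top\cdot\lceil v\doteq x+1\rceil).$$

But the run ends in a state where $v=x$.

*Without C5.* Let $\Phi_m=\lceil x\doteq0\rceil\frown\Psi$. If the premise of ProcedureContract may use all of $\Gamma=\{x\doteq0\}$, then Prestate and symbolic execution yield $x\doteq0\vdash\mathbf C_m$. Now TrAbs and cut give

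$$x\doteq0\vdash\{x:=1\}\{v:=m(0)\}:(\top\cdot\top)\frown\lceil x\doteq0\rceil\frown\Psi\frown\Psi.$$

This says that $x=0$ in the second state of the run, where in fact $x=1$. ∎
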